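# The Price of Being Followed: Tight Compensation Bounds for Linear Bandits under Information Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

A system with $d_v$ features pays a myopic user who regresses on $d_x$ hidden linear combinations of them. Wang et al. (2021) showed that total compensation $O(d_v\sqrt T\log T)$ makes the user follow a linear bandit algorithm, and asked for a matching lower bound. We prove that any system whose offers are all accepted must pay $\Omega(B)$, whatever its regret, where $B=d_v\sqrt{T\log T}+\sqrt{d_xd_vT}\log T$. Their bound is therefore optimal up to a constant, logarithm included, even when the two feature spaces differ by one dimension. We also determine the whole trade-off up to constants: the optimal pairs of regret and compensation are $(B/q,\,qB)$, from $q=1$ until the regret reaches $d_v\sqrt{T\log T}$. Finally, if the user may refuse $F$ offers, with $F$ up to a constant fraction of $\min\{d_x,d_v-d_x\}$, the optimal compensation is $\tilde\Theta(d_v\sqrt{T/F})$.

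## 1 Introduction

A recommender system learns only from the items that its users try, and a myopic user tries whatever currently looks best. In incentivized exploration, the system pays her to pull the arm that its own algorithm selects (Frazier et al., 2014; Wang & Huang, 2018). When both parties hold the same estimates, the system knows what each recommendation costs.

Wang et al. (2021) introduced the *information gap*, in which the user's features are an unknown linear image of the system's. The system can no longer compute her estimates, so their algorithm pays enough to cover all plausible ones. Its regret and compensation are both $O(d_v\sqrt T\log T)$. Their lower bound on the cost of making the user follow is instance-dependent and of order $\log T$, and they left a matching bound open. Comparing their upper bounds with and without the gap, they also suggested that the added cost is proportional to $d_v-d_x$.

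In this paper, we determine the cost of making the user follow. Write

$$R_0=d_v\sqrt{T\log T},\qquad B_1=\sqrt{d_xd_vT}\,\log T,\qquad B=R_0+B_1 .$$

Let $3\le d_x<d_v$ and $\log\log T\le d_v\le T^{1/3}$. We show that regret $R$ and compensation $C$ are achievable if and only if, up to universal constants,

$$R\ge R_0,\qquad C\ge B,\qquad RC\ge B^2 .$$

The first inequality is essentially the regret bound of Li et al. (2019). The other two are our main result. They show that one hidden dimension already carries the full cost. They also show that, for $d_x=\Theta(d_v)$, the compensation bound of Wang et al. cannot be lowered, and their regret bound can be lowered only by paying more.

The term $B_1$ is needed even if the system knows the reward parameter and faces at most three arms per round. It comes from the user's estimation error, which her hidden features can carry onto arms that the system cannot identify. We further show how the cost falls when some refusals are tolerated, and that a cost of $\Omega(d_v\sqrt T)$ remains on a fixed arm set.

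## 2 Problem Definition

**Notations and assumptions.** We use the model of Wang et al. (2021) and identify an arm with its feature vector on the system side. In round $t\le T$, a finite arm set $\mathcal A_t$ in the unit ball of $\mathbb R^{d_v}$ is presented. It may depend on the past, as their analysis permits. The pulled arm $v_t$ yields $r_t=\theta^\top v_t+\eta_t$, where $\eta_t$ is conditionally 1-sub-Gaussian. Both parties observe the pull and the reward.

**Assumption 1 (Information Gap).** The user sees arm $v$ as $Pv$, where $P\in\mathbb R^{d_x\times d_v}$ has operator norm at most 1 and is unknown to the system. Moreover, $\theta=P^\top\theta_x$ with $\|\theta_x\|\le1$.

Let $x_t=Pv_t$, $A_t=I+\sum_{s<t}v_sv_s^\top$ and $A_{x,t}=I+\sum_{s<t}x_sx_s^\top$. Since $PP^\top\preceq I$,

$$\|P^\top y\|_{A_t}\le\|y\|_{A_{x,t}}\quad\text{for all }y. \tag{1}$$

The system knows $T$ and $d_x\le d_v$. We put $\Lambda=d_v\log(1+T)$, which bounds both $\log\det A_t$ and $\log\det A_{x,t}$. Throughout, $T\ge\max\{T_0,d_v^3\}$ for a large universal constant $T_0$. Asymptotic notation hides only universal constants, except that a tilde also hides powers of $\log T$.

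**The user's estimate.** The user runs ridge regression with parameter 1, so $\hat\theta_{x,t}=A_{x,t}^{-1}\sum_{s<t}r_sx_s$. She predicts $w_t^\top v$ for arm $v$, where $w_t=P^\top\hat\theta_{x,t}$. Her error on the pulled arm is $\varepsilon_t=(w_t-\theta)^\top v_t$.

All our lower bounds use standard Gaussian noise and a matrix $P$ whose rows are an orthonormal basis of a subspace $W\ni\theta$. In that case

$$w_t=\arg\min_{w\in W}\ \|w\|^2+\sum_{s<t}(r_s-w^\top v_s)^2 . \tag{2}$$

**Objective.** In each round the system *offers* an arm $o_t$ with a payment $c_t\ge0$. The user accepts if $w_t^\top o_t+c_t\ge\max_{v\in\mathcal A_t}w_t^\top v$. Otherwise she *refuses*, pulls a maximizer, and is not paid. Payments on other arms would only make acceptance harder, so our lower bounds also hold if they are allowed.

The regret is $R(T)=\sum_t\max_{v\in\mathcal A_t}\theta^\top(v-v_t)$, and the compensation $C(T)$ is the total paid.

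**Definition 1.** A pair $(R,C)$ is *achievable with $F$ refusals* if some randomized system has the following guarantee on every instance. With probability at least $3/4$, there are at most $F$ refusals, $R(T)\le R$ and $C(T)\le C$. When $F=0$ we simply say *achievable*.

The guarantee of Wang et al. has this form with $F=0$ (their Lemma 3 and Theorems 2 and 3). Their lower bounds likewise require the user to follow the algorithm.

## 3 Method

We first give the algorithms that our lower bounds will match. Proofs that are omitted or sketched appear in full in Appendix A.

### 3.1 Incentivized exploration under information gap

The system faces two uncertainties: where $\theta$ is, and how far the user is from it. We track them with separate radii,

$$\beta_v^2=2d_v+2\log\frac{1+\Lambda}{\delta},\qquad \beta_x^2=1+2d_x\log(1+T)+4\log\frac1\delta,\qquad \beta=\beta_v+\beta_x .$$

The next two lemmas hold however the pulled arms are chosen.

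**Lemma 1.** With probability at least $1-\delta$, $\|w_t-\theta\|_{A_t}\le\beta_x$ for all $t$, and $\sum_t|\varepsilon_t|\le2\beta_x\sqrt T$.

The system uses least squares with a variable forgetting factor. Start from $V_1=I$ and $\bar\theta_1=0$, write $|v|_t=\|v\|_{V_t^{-1}}$, and update

$$\bar\theta_{t+1}=\bar\theta_t+(V_t+v_tv_t^\top)^{-1}v_t(r_t-\bar\theta_t^\top v_t),\qquad V_{t+1}=\frac{V_t+v_tv_t^\top}{(1+|v_t|_t^2)^{1/(2d_v)}} . \tag{3}$$

**Lemma 2.** We always have $V_t\preceq A_t$ and $\sum_t\min\{1,|v_t|_t^2\}\le4\Lambda$. With probability at least $1-\delta$, $\|\bar\theta_t-\theta\|_{V_t}\le\beta_v$ for all $t$.

Let $\mathcal E$ be the intersection of the events in Lemmas 1 and 2.

> **Algorithm 1 (two-radius offers).** Inputs: $\tau\in(0,1]$ and $\delta$. In each round:
>
> 1. Let $b_t$ maximize $\bar\theta_t^\top v+\beta|v|_t$ and let $a_t$ maximize $\bar\theta_t^\top v+\beta_v|v|_t$ over $\mathcal A_t$.
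> 2. *Wide offer.* If $|b_t|_t>\tau$, offer $b_t$ with payment $2\beta\min\{1,|b_t|_t\}$.
> 3. *Narrow offer.* Otherwise, offer $a_t$ with payment $\beta\tau+2\beta\min\{1,|a_t|_t\}$.
> 4. Update by Eq (3).

**Lemma 3.** On $\mathcal E$, every wide offer and every narrow offer is accepted.

*Proof.* On $\mathcal E$ we have $\|w_t-\bar\theta_t\|_{V_t}\le\beta$ and $\|w_t\|\le1+\beta_x\le\beta$. By the second bound, a payment of $2\beta$ always suffices. By the first,

$$\max_v w_t^\top v\le\bar\theta_t^\top b_t+\beta|b_t|_t\le w_t^\top b_t+2\beta|b_t|_t ,$$

which covers wide offers. If $|b_t|_t\le\tau$, the middle expression is at most

$$\bar\theta_t^\top a_t+\beta_v|a_t|_t+\beta\tau\le w_t^\top a_t+2\beta|a_t|_t+\beta\tau ,$$

which covers narrow offers. ∎

### 3.2 Incentivized exploration with refusals

A system that tolerates refusals can pay less and treat each refusal as a perceptron mistake about $w_t$. Because $w_t$ moves, the algorithm learns its increments over dyadic ranges of refusals.

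For $j\ge1$, let $\pi(j)$ be $j$ with its lowest nonzero binary digit cleared. Let $\mathcal C(j)$ be the set of positive terms in $j,\pi(j),\pi(\pi(j)),\dots$. Put

$$K=1+\lfloor\log_2T\rfloor,\qquad \iota=\log(2T/\delta),\qquad \rho^2=40K\iota+K^2(4+10\Lambda)/F .$$

> **Algorithm 2 (learning from refusals).** Inputs: $F\le d_v$ and $\delta$. Set $j=1$ and $y_1=y_2=\dots=0$ in $\mathbb R^{d_v}$. Run Algorithm 1 with $\tau=\sqrt{F\Lambda/T}$, replacing each narrow offer by these steps.
>
> 1. Compute $u_t=A_t^{-1}\big(\sum_{s<t}r_sv_s+\sum_{k\in\mathcal C(j)}y_k\big)$.
> 2. Offer a maximizer $o_t$ of $u_t^\top v+\rho\|v\|_{A_t^{-1}}$ with payment $2\rho\|o_t\|_{A_t^{-1}}$.
> 3. If the user refuses, set $t_j=t$ and $z=A_t^{-1}(v_t-o_t)/\|v_t-o_t\|_{A_t^{-1}}$. Add $(\rho/K)A_{t_k}z$ to $y_k$ for each $k\in\mathcal C(j)$, then increase $j$ by one.

**Lemma 4.** With probability at least $1-3\delta$, $\mathcal E$ holds and Algorithm 2 is refused at most $F$ times.

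*Proof Sketch.* Over any partition of time into $n$ intervals, the squared increments of the user's estimate sum to $O(\Lambda+n\iota)$ in suitable coordinates. At each refusal her estimate is a sum of at most $K$ dyadic increments. The perceptron argument then applies to the list of all these increments. ∎

### 3.3 Incentivized exploration without information gap

If $P=I$, the system knows $w_t$. It can then be followed for free by offering the user's favorite arm. To obtain low regret as well, let $U_t=\min\{1,\bar\theta_t^\top a_t+\beta_v|a_t|_t\}$. The system offers her favorite arm for free when $\max_vw_t^\top v\ge U_t$. Otherwise it offers $a_t$ at the least acceptable payment.

**Theorem 1.** This rule is never refused. On $\mathcal E$, both $R(T)$ and $C(T)$ are at most $4\beta_v\sqrt{\Lambda T}+2\beta_x\sqrt T$.

For constant $\delta$ and $d_v\ge\log\log T$, this bound is $O(R_0)$.

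## 4 Analysis

### 4.1 Regret and compensation upper bound

**Theorem 2.** With probability at least $1-2\delta$, Algorithm 1 is never refused, and

$$R(T)\le\frac{8\beta\Lambda}{\tau}+4\beta_v\sqrt{\Lambda T},\qquad C(T)\le\beta\tau T+4\beta\sqrt{\Lambda T}.$$

Suppose $d_v\ge\log\log T$, and take $\delta=1/8$ and $\tau=q\sqrt{\Lambda/T}$ with $1\le q\le B/R_0$. The two bounds become $O(B/q)$ and $O(qB)$.

**Theorem 3.** Let $1\le F\le d_v$ and $\delta=1/12$. With $F$ refusals, Algorithm 2 achieves compensation $O(d_v\sqrt{T/F}\log^2T)$ and regret $O(d_v\sqrt{FT}\log^2T)$.

### 4.2 Compensation lower bound

**Theorem 4 (Main result).** Let $3\le d_x<d_v$. Every achievable pair $(R,C)$ satisfies

$$C=\Omega(B),\qquad RC=\Omega(B^2),\qquad R=\Omega(R_0).$$

The proof uses two families of instances. In the first, the only unknown is $P$.

**Lemma 5.** Let $3\le d_x<d_v$. There are numbers $S=\Theta(d_x\log T)$, $M=\Theta(d_v\log T)$ and $L=\lfloor T/(4M)\rfloor\ge\sqrt T$ with the following property. For each integer $N\in[\sqrt T,L]$, there is a distribution over instances under which every system satisfies

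$$\Pr\Big[\text{no refusal},\ \ C(T)\le\tfrac{1}{384}ML\sqrt{S/N},\ \ R(T)\le\tfrac1{1152}M\sqrt{SN}\Big]\le\tfrac23 .$$

These instances differ only in $P$ and have at most three arms per round. For $N=L$ they have $\theta=0$, so the condition on regret is void.

*Proof Sketch.* The first phase gives the user a false belief. She comes to estimate one coefficient at $1/2$ or more, with precision $S$, although its true value is 0. No later arm involves that coordinate.

The second phase consists of $M$ blocks, each testing another coordinate at some scale. The user's features merge the first coordinate with one of the test coordinates, at a private rate and sign. During one block, this moves her false belief onto the arms on offer, where it is worth about $\sqrt S$ standard errors.

Until she refuses, the data are the same whichever block that is. The system must therefore pay in most blocks. Its only alternative is to correct her by pulling arms that it knows are worse, which costs regret. ∎

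In the second family the system does not know $\theta$. Its regret bound is a high-probability form of a result of Li et al. (2019).

**Lemma 6.** Let $1\le d_x<d_v$. There are a universal $c>0$ and a distribution over instances with $\|\theta\|\le d_v/(2T^{1/3})$ under which every system satisfies $\Pr[\text{no refusal},\ R(T)\le cR_0]\le2/3$. If $d_x\le d_v/2$, the same holds with $C(T)$ in place of $R(T)$.

*Proof of Theorem 4.* A system achieving $(R,C)$ succeeds with probability at least $3/4$ under any distribution over instances. Lemma 6 thus gives $R=\Omega(R_0)$. Since $M^2SL=\Theta(B_1^2)$, Lemma 5 with $N=L$ gives $C=\Omega(B_1)$.

If $B_1<R_0$, then $d_x<d_v/\log T\le d_v/2$, and Lemma 6 gives $C=\Omega(R_0)$. In all cases, then, $C=\Omega(B)$ and $RC=\Omega(R_0^2)$.

It remains to show $RC=\Omega(B_1^2)$. Let $N=\lceil(1152R)^2/(M^2S)\rceil$. From $R=\Omega(R_0)$ we get $N=\Omega(T^{2/3}/\log^2T)$, so $N\ge\sqrt T$. If $N>L$, then $R=\Omega(M\sqrt{SL})=\Omega(B_1)$ and we are done. Otherwise $R\le M\sqrt{SN}/1152$, and Lemma 5 gives

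$$C>\tfrac1{384}ML\sqrt{S/N}=\Omega(M^2SL/R)=\Omega(B_1^2/R).\qquad∎$$

Together with Theorem 2, this determines the frontier.

**Corollary 1.** Let $3\le d_x<d_v$ and $d_v\ge\log\log T$. Up to universal constants, the Pareto-optimal achievable pairs are exactly $(B/q,\,qB)$ for $1\le q\le B/R_0$.

**Example.** With $d_v=d$, the least achievable compensation is as follows.

| Requirement on regret | No gap | $d_x=d-1$ |
|---|---|---|
| none | $0$ | $\Theta(d\sqrt T\log T)$ |
| optimal order, $d\sqrt{T\log T}$ | $O(d\sqrt{T\log T})$ | $\Theta(d\sqrt T\log^{3/2}T)$ |

The added cost is thus not proportional to $d_v-d_x$. For fixed $d_v$, the quantity $B$ is largest when the gap is smallest.

The next theorem shows that the lower bound weakens gradually when refusals are allowed. It matches Theorem 3 up to logarithmic factors.

**Theorem 5.** Let $F$ be an integer with $1\le F\le\min\{d_x,d_v-d_x\}/36$. Every pair achievable with $F$ refusals has $C=\Omega(B/\sqrt F)$. The least compensation achievable with $F$ refusals is therefore $\tilde\Theta(d_v\sqrt{T/F})$.

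The arm sets in Lemma 5 depend on past rewards. The polynomial part of the lower bound does not need this.

**Theorem 6.** Let $1\le d_x<d_v$, and let $d_v/\log T$ exceed a universal constant. There is a fixed arm set on which every achievable pair has $C=\Omega(d_v\sqrt T)$.

*Proof Sketch.* One linear relation can tell the user the exact value of the best arm. Her predictions on pulled arms are nearly right on average. She must therefore be paid almost the whole regret. ∎

## 5 Related Work

Paying for exploration was studied by Frazier et al. (2014). Wang & Huang (2018) proved an instance-dependent $\Omega(\log T)$ compensation bound for multi-armed bandits. Wang et al. (2021) extended it to linear bandits and the information gap, and we know of no stronger earlier bound on the cost of making the user follow in that model. Kannan et al. (2017) bound the payments of a partially informed principal whose requirement is fairness. Scheid et al. (2024) and Liu & Ratliff (2025) learn an agent's preferences from her responses, in games where the two parties have different rewards.

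The first phase of Lemma 5 rests on a known phenomenon. Lai & Wei (1982) showed that least squares can be inconsistent under adaptive designs. Khamaru et al. (2021) obtained a squared standardized error of order $d\log T$, using one adaptive coordinate and $d-1$ deterministic ones. See also Lattimore (2023), Chen et al. (2026), and the sign-based design of Chandak et al. (2026). Our first phase is a variant of these constructions. What is new is that a hidden representation moves this single error into any one of $\Theta(d_v\log T)$ blocks, so that the system pays for it in most of them.

Growing arm lengths and recentered arm sets come from Li et al. (2019). Our concentration arguments follow Abbasi-Yadkori et al. (2011). Variable forgetting goes back to Fortescue et al. (1981). We use Lemma 2 only as a tool and claim no novelty for the regret rate it gives alone. Algorithm 2 combines the perceptron analysis of Novikoff (1962) with the classical Rademacher–Menshov decomposition.

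## 6 Conclusions and Future Work

We determined the regret and compensation needed to make a myopic user follow under an information gap. For $d_x=\Theta(d_v)$, the guarantee of Wang et al. (2021) is Pareto-optimal up to constants, which answers their question about a matching lower bound.

Our lower bounds concern systems that name an arm and are rarely refused. They do not apply to systems that routinely leave the choice to the user. We do not know whether the term $B_1$ is needed when all arm sets are fixed in advance. The logarithmic factors between Theorems 3 and 5 also remain open.

## A Proof Details

We use Ville's inequality: a nonnegative supermartingale started at $X_1$ ever reaches $X_1/\delta$ with probability at most $\delta$. For predictable scalars $u_s$ and constants $a,b>0$, applying it to $\exp(2b\sum u_s\eta_s-2b^2\sum u_s^2)$ gives

$$\Pr\Big[\exists t:\ \sum_{s<t}u_s\eta_s\ge a+b\sum_{s<t}u_s^2\Big]\le e^{-2ab}. \tag{4}$$

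We also need one step of recursive least squares. Let an estimate with error $\chi$ and matrix $H\succ0$ be updated on a feature $z$ with noise $\eta$. Then $H^+=H+zz^\top$ and $H^+\chi^+=H\chi+z\eta$. Write $E=\|\chi\|_H^2$, $E^+=\|\chi^+\|_{H^+}^2$, $\ell=\|z\|_{H^{-1}}^2$ and $\varepsilon=z^\top\chi$. The Sherman–Morrison formula gives

$$E^+-E=\frac{\ell\eta^2+2\varepsilon\eta-\varepsilon^2}{1+\ell}.$$

For $0\le a<1$ and an independent standard Gaussian $\xi$,

$$\mathbb E\,e^{a\eta^2/2+b\eta}=\mathbb E\,e^{(\sqrt a\xi+b)\eta}\le\mathbb E\,e^{(\sqrt a\xi+b)^2/2}=(1-a)^{-1/2}e^{b^2/(2(1-a))}.$$

Take $a=\kappa\ell/(1+\ell)$ and $b=\kappa\varepsilon/(1+\ell)$ with $0<\kappa\le1$. Since $1/(1-a)\le1+\ell$,

$$\mathbb E\,e^{\kappa(E^+-E)/2}\le\sqrt{1+\ell}\,\exp\Big(-\frac{\kappa(1-\kappa)\varepsilon^2}{2(1+\ell)}\Big). \tag{5}$$

### Proof of Lemma 1

Let $\chi_t=\hat\theta_{x,t}-\theta_x$ and $E_t=\|\chi_t\|_{A_{x,t}}^2$, so that $E_1\le1$. By Eq (5) with $\kappa=1/2$ and $\ell\le1$, the process

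$$\exp\Big(E_t/4+\sum_{s<t}\varepsilon_s^2/16\Big)\Big/\sqrt{\det A_{x,t}}$$

is a supermartingale. Also $\log\det A_{x,t}\le d_x\log(1+T)$. Ville's inequality gives $E_t+\frac14\sum_{s<t}\varepsilon_s^2\le\beta_x^2$ for all $t\le T+1$, with probability at least $1-\delta$. Eq (1) and Cauchy–Schwarz give the two claims. ∎

### Proof of Lemma 2

Write $d=d_v$, $h_t=\log(1+|v_t|_t^2)$ and $\gamma_t=e^{-h_t/(2d)}\le1$. By induction $V_t\preceq A_t$. Each round increases $\log\det V_t$ by $h_t/2$, so $\sum_th_t\le2\Lambda$. The bound on the sum follows from $\min\{1,\ell\}\le2\log(1+\ell)$.

Let $\bar E_t=\|\bar\theta_t-\theta\|_{V_t}^2$. By Jensen's inequality and Eq (5) with $\kappa=1$, the conditional mean of $e^{\bar E_{t+1}/2}$ is at most $e^{Y/2}$, where

$$Y=\gamma_t(\bar E_t+h_t)\le\frac{\bar E_t+h_t}{1+h_t/(2d)} .$$

If $\bar E_t\ge2d$, then $Y\le\bar E_t$. Otherwise $Y\le\min\{2d,\bar E_t+h_t\}$. In both cases $e^{Y/2}\le e^{\bar E_t/2}+e^dh_t/2$.

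Hence $e^{\bar E_t/2}+e^d(\Lambda-\frac12\sum_{s<t}h_s)$ is a nonnegative supermartingale. It starts at most at $e^d(1+\Lambda)$, and Ville's inequality finishes the proof. ∎

### Proof of Lemma 4

**Increments of the user's estimate.** Let $g_t=A_tw_t-\sum_{i<t}r_iv_i$, so that $g_1=0$. We claim that, with probability at least $1-\delta$, every sequence $1=s_0\le s_1\le\dots\le s_n\le T$ satisfies

$$\sum_{k=1}^n\|g_{s_k}-g_{s_{k-1}}\|_{A_{s_k}^{-1}}^2\le4+10\Lambda+20n\iota . \tag{6}$$

Fix $s$, and let sums over $i$ run over $s\le i<t$. Let $z_i$ be predictable features, and let $H\succ0$ and $y_0$ be determined before round $s$. Average the supermartingale $\exp(\kappa\sum\eta_iz_i^\top y-\frac{\kappa^2}2\sum(z_i^\top y)^2)$ over $y\sim\mathcal N(y_0,\kappa^{-2}H^{-1})$. The Gaussian integral and Ville's inequality show that, with probability at least $1-e^{-\iota}$, for all $t\ge s$ and all $y$,

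$$\kappa\sum\eta_iz_i^\top y-\frac{\kappa^2}2\Big(\|y-y_0\|_H^2+\sum(z_i^\top y)^2\Big)\le\frac12\log\frac{\det(H+\sum z_iz_i^\top)}{\det H}+\iota . \tag{7}$$

We apply this twice for each $s$, at a total failure probability of at most $\delta$. First, $(z_i,H,y_0,\kappa)=(v_i,A_s,0,1)$ gives

$$\Big\|\sum\eta_iv_i\Big\|_{A_t^{-1}}^2\le\log\frac{\det A_t}{\det A_s}+2\iota .$$

Second, take $\chi_t$ and $E_t$ as in the proof of Lemma 1, and let $D=\|\chi_t-\chi_s\|_{A_{x,s}}^2+\sum(x_i^\top\chi_t)^2$. Expanding with $A_{x,t}\chi_t=A_{x,s}\chi_s+\sum\eta_ix_i$ gives

$$D=E_s-E_t+2\sum\eta_ix_i^\top\chi_t .$$

Apply Eq (7) with $(x_i,A_{x,s},\chi_s,1/2)$ at $y=\chi_t$. It bounds the last sum by $D/4+\log(\det A_{x,t}/\det A_{x,s})+2\iota$. Therefore

$$D\le2(E_s-E_t)+4\log\frac{\det A_{x,t}}{\det A_{x,s}}+8\iota .$$

Finally,

$$g_t-g_s=A_s(w_t-w_s)+\sum(x_i^\top\chi_t)v_i-\sum\eta_iv_i .$$

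By Cauchy–Schwarz and Eq (1), the first two terms together have $A_t^{-1}$-norm at most $\sqrt D$. So $\|g_t-g_s\|^2_{A_t^{-1}}\le2D+2\|\sum\eta_iv_i\|^2_{A_t^{-1}}$. Summing over the sequence, the bounds telescope to Eq (6).

**Counting refusals.** Assume Eq (6) and $\mathcal E$. By Lemma 3 no wide offer is refused. Let the refusals occur at $t_1<\dots<t_n$, put $t_0=1$, and define $y_k^*=g_{t_k}-g_{t_{\pi(k)}}$. Then $g_{t_j}=\sum_{k\in\mathcal C(j)}y_k^*$.

Suppose that $n_b$ indices $k\le n$ are odd multiples of $2^b$. Their vectors $y_k^*$ are among the first $2n_b-1$ increments along $t_0,t_{2^b},t_{2\cdot2^b},\dots$. There are at most $K$ levels $b$. By Eq (6), the potential

$$\Psi=\sum_{k\le n}\|y_k^*-y_k\|_{A_{t_k}^{-1}}^2$$

is therefore initially at most $K(4+10\Lambda)+40n\iota$.

At the refusal $t=t_j$, with norms taken in $A_t^{-1}$,

$$w_t^\top(v_t-o_t)>2\rho\|o_t\|,\qquad u_t^\top(v_t-o_t)\le\rho(\|o_t\|-\|v_t\|).$$

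Subtracting gives $(w_t-u_t)^\top(v_t-o_t)\ge\rho\|v_t-o_t\|$. Equivalently, $\sum_{k\in\mathcal C(j)}(y_k^*-y_k)^\top z\ge\rho$.

Also $|\mathcal C(j)|\le K$ and $\|z\|_{A_{t_k}}\le\|z\|_{A_t}=1$. The update thus changes $\Psi$ by at most $-2\rho^2/K+\rho^2/K$. As $\Psi\ge0$, we obtain $n\rho^2/K\le K(4+10\Lambda)+40n\iota$. The choice of $\rho$ gives $n\le F$. ∎

### Proofs of Theorems 1, 2 and 3

Work on $\mathcal E$. Let $m_t=\min\{1,|v_t|_t\}$ and $\mu_t^*=\max_{v\in\mathcal A_t}\theta^\top v$. Lemma 2 gives $\sum_tm_t\le2\sqrt{\Lambda T}$. In wide rounds $m_t\ge\tau$, so the $m_t$ of those rounds sum to at most $4\Lambda/\tau$.

*Theorem 1.* We have $\mu_t^*\le U_t$. In a free round $w_t^\top v_t\ge U_t$, so the regret is at most $\varepsilon_t$. In any other round the regret is at most $U_t-\theta^\top a_t\le2\beta_vm_t$. The payment there is at most $U_t-w_t^\top a_t\le2\beta_vm_t+|\varepsilon_t|$. Sum these bounds and use Lemma 1.

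*Theorem 2.* By Lemma 3 all offers are accepted. Optimism, with the trivial bound of 2, limits the regret to $2\beta m_t$ in a wide round and $2\beta_vm_t$ in a narrow round. Each payment is at most $\beta\tau+2\beta m_t$. Summing gives both bounds.

*Theorem 3.* Work on the event of Lemma 4. Wide offers cost at most $8\beta\Lambda/\tau$ in total. The others cost at most $2\rho\sum_t\|v_t\|_{A_t^{-1}}\le2\rho\sum_tm_t\le4\rho\sqrt{\Lambda T}$.

In a wide round the regret is at most the payment. In any other round,

$$\mu_t^*\le\bar\theta_t^\top b_t+\beta\tau\le w_t^\top b_t+2\beta\tau ,$$

and $w_t^\top b_t$ is at most $w_t^\top v_t$ plus the payment made. Hence $R(T)\le C(T)+2\beta\tau T+\sum_t|\varepsilon_t|$. Now substitute $\beta=O(\sqrt\Lambda)$ and $\rho^2=O(d_v\log^3T/F)$. ∎

### Proof of Lemma 5

In this and the remaining proofs, the *forced run* is the run in which every offered arm is pulled and paid for, whatever the user prefers. It does not depend on $P$, and it agrees with the real run until the first refusal. We put $J=\lfloor\frac18\log_4T\rfloor$. Rounds left unspecified come last and have arm set $\{0\}$.

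Let $p=\lceil(d_x-2)/2\rceil\ge d_x/4$ and $m=d_v-p-2\ge d_v/4$. Name the standard basis vectors $e_0,e_1,\dots,e_p,e_*,f_1,\dots,f_m$. Set $\theta=e_*$ if $N<L$, and $\theta=0$ if $N=L$.

**First phase.** There are $p$ groups of $n=\lfloor T/(2p)\rfloor$ rounds. In round $s$ of group $l$, the only arm is $\frac12(e_l+z_se_0)$, so the reward is pure noise $\eta_s$. Within a group, let $H_s=\sum_{i\le s}\eta_i$, $Z_s=\sum_{i\le s}z_i$ and $q_s=s+3$. With $\operatorname{sgn}0=1$, define

$$z_s=\frac{Z_{s-1}}{q_s}-\frac{\operatorname{sgn}H_{s-1}}{\sqrt{q_s}} .$$

This makes $Z_s/q_{s+1}$ differ from $Z_{s-1}/q_s$ by $1/(\sqrt{q_s}(q_s+1))$. Moreover,

$$\sum_{q\ge q_0}\frac1{\sqrt q\,(q+1)}\le\sum_{q\ge q_0}\Big(\frac2{\sqrt q}-\frac2{\sqrt{q+1}}\Big)=\frac2{\sqrt{q_0}} . \tag{8}$$

Hence $|Z_{s-1}|/q_s\le1$ and $|z_s|\le3/2$, so the arms lie in the unit ball.

Consider a parameter with coefficient $2\phi$ on $e_0$ and $2\psi$ on $e_l$. Put $y_s=\eta_s-\phi z_s$ and $Y_s=\sum_{i\le s}y_i$. Minimizing the group's contribution to Eq (2) over $\psi$ gives

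$$\min_\psi\Big[4\psi^2+\sum_s(y_s-\psi)^2\Big]=\sum_sy_s^2-\frac{Y_n^2}{n+4}=\sum_s\frac{q_s}{q_s+1}\Big(y_s-\frac{Y_{s-1}}{q_s}\Big)^2 ,$$

where the last identity follows by induction on $n$. The last parenthesis equals $\eta_s-H_{s-1}/q_s+\phi\operatorname{sgn}(H_{s-1})/\sqrt{q_s}$. The whole phase therefore contributes $S\phi^2-2G\phi$ plus a term free of $\phi$, where

$$S=p\sum_{s=1}^n\frac1{s+4},\qquad G=\sum_{\text{groups}}\Big[\sum_s\frac{|H_{s-1}|}{\sqrt{q_s}(q_s+1)}-\sum_s\frac{\sqrt{q_s}\operatorname{sgn}(H_{s-1})}{q_s+1}\eta_s\Big].$$

Since $n\ge\lfloor T^{2/3}\rfloor$, the deterministic number $S$ is $\Theta(d_x\log T)$. From $\mathbb E|H_{s-1}|=\sqrt{2(s-1)/\pi}$ we get $\mathbb EG/S\to\sqrt{2/\pi}$ as $n\to\infty$. Thus $\mathbb EG\ge3S/4$ for $T\ge T_0$.

In each group, the first sum has derivative at most $2/\sqrt{i+4}$ in absolute value with respect to $\eta_i$, by Eq (8). The Gaussian Poincaré inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ bounds its variance by $4S/p$. The second sum is a martingale with variance at most $S/p$. The groups are independent, so $\operatorname{Var}G\le9S$. By Chebyshev's inequality,

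$$\Pr[G<S/2]\le144/S . \tag{9}$$

**Second phase.** Let $M=mJ$, $\omega=\sqrt{S/N}\le1$ and $\alpha_j=2^{j-J}$. The blocks $(i,j)\in[m]\times[J]$ are played in lexicographic order. Block $(i,j)$ starts with $N$ rounds whose only arm is $\alpha_jf_i$. It continues with $L$ *choice rounds*, whose arm set is

$$\{\alpha_jf_i,\ -\alpha_jf_i,\ \tfrac{\omega}{144}e_*\}.$$

The two phases last at most $pn+2ML\le T$ rounds.

In the forced run, let $n_{ij}$ count the choice rounds of block $(i,j)$ in which $\pm\alpha_jf_i$ is pulled. Put $\nu_{ij}=\sum_{j'\le j}4^{j'-j}n_{ij'}$. Call the block *saturated* if $\nu_{ij}>4N/3$. Call it *expensive* if all its choice rounds have $c_t\ge\omega/48$.

**The users.** Draw a type $(i,j,\sigma)$ uniformly from $[m]\times[J]\times\{\pm1\}$. Its subspace $W$ is spanned by

$$e_1,\dots,e_p,\qquad e_*,\qquad 2e_0+\sigma(\omega/\alpha_j)f_i,$$

together with $d_x-p-2$ of the other vectors $f_{i'}$. Enough of these exist because $d_x<d_v$.

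Let $\phi_t$ be the coefficient of the merged vector $2e_0+\sigma(\omega/\alpha_j)f_i$ in $w_t$. Every second-phase arm is a multiple of one basis vector, so Eq (2) separates. During the second phase it gives

$$\phi_t=\frac{G+X_t}{S+4+\omega^2/\alpha_j^2+Q_t},\qquad X_t=\sum_{s<t}u_s\eta_s,\quad Q_t=\sum_{s<t}u_s^2,\quad u_s=\frac{\sigma\omega}{\alpha_j}f_i^\top v_s .$$

Call the type *regular* in the forced run if:

- $G\ge S/2$;
- $X_t\ge-S/8-Q_t/24$ for all $t$;
- $w_t^\top e_*\le3$ for all $t$.

Eq (9) controls the first condition, and Eq (4) controls the second. The quantity $w_t^\top e_*$ is a one-dimensional ridge estimate of a coefficient in $\{0,1\}$, so Eq (4) with $a=b=2$ controls the third. Each type is thus irregular with probability at most $144/S+e^{-S/96}+e^{-8}\le1/24$.

Suppose the type is regular and its block $(i,j)$ is not saturated. Throughout that block,

$$Q_t\le\omega^2(4N/3+\nu_{ij})\le3S,\qquad \omega^2/\alpha_j^2\le4^JS/N\le S .$$

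Therefore $\phi_t\ge(S/4)/(6S)=1/24$. The user predicts $\omega\phi_t\ge\omega/24$ for the arm $\sigma\alpha_jf_i$, and at most $\omega/48$ for each of the other two. She refuses either of those at any payment below $\omega/48$.

**Counting.** Call a type *successful* if it is regular, it would accept every offer of the forced run, and that run meets both bounds in the lemma. Fix an outcome in which both bounds hold.

The number of expensive blocks is at most $48C(T)/(L\omega)\le M/8$.

If $N=L$, no block is saturated. Otherwise $R(T)=\frac\omega{144}\sum n_{ij}$ and $\sum\nu_{ij}\le\frac43\sum n_{ij}$. The number of saturated blocks is then at most $144R(T)/(N\omega)\le M/8$.

So at least $3M/4$ blocks are neither expensive nor saturated. Each such block has a choice round with $c_t<\omega/48$, and there is a sign $\sigma$ with $o_t\ne\sigma\alpha_jf_i$. The type $(i,j,\sigma)$ is not successful.

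In every outcome, therefore, at most $5/8$ of the $2M$ types are successful. The probability in the lemma is at most $5/8+1/24=2/3$. ∎

### Proof of Lemma 6

**The instance.** Let $m=\lfloor d_v/2\rfloor$ and $n=\lfloor T/(2J)\rfloor$. Put

$$\Delta=\frac1{16\sqrt n},\qquad \alpha_j=\frac{4^{j-J}}{2\sqrt m},\qquad \theta_0=\frac{d_v}{4T^{1/3}} .$$

Draw independent uniform vectors $s_1,\dots,s_J\in\{\pm1\}^m$, and let $\xi_j=\sum_{k\le j}\Delta s_k/\alpha_k$. Since $4^J\le T^{1/8}$ and $n\ge T^{11/12}$, we have $\|\xi_j\|\le m\Delta4^J\le\theta_0$. Set $\theta=(\theta_0,\xi_J)$ on the first $m+1$ coordinates and leave the others unused. Then $\|\theta\|\le2\theta_0$, as required.

The first $\lceil T/2\rceil$ rounds have the single arm $(1,0)$. They are followed by $J$ stages of $n$ rounds. The arms of stage $j$ are

$$\alpha_j\big(-u^\top\xi_{j-1}/\theta_0,\ u\big),\qquad u\in\{\pm1\}^m .$$

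They lie in the unit ball, and their means are $\Delta\sum_{k\ge j}4^{j-k}u^\top s_k$. Each coordinate with $u_i\ne s_{j,i}$ therefore costs at least $4\Delta/3$ in regret.

**Regret.** Flip $s_{j,i}$ and keep all other signs. The arm sets through stage $j$ are unchanged, and each mean in stage $k\le j$ changes by $2\Delta4^{k-j}$. Through stage $j$, the two forced runs have Kullback–Leibler divergence at most $2n\Delta^2\cdot\frac{16}{15}=\frac1{120}$.

By Pinsker's inequality, $u_i\ne s_{j,i}$ with probability at least $0.45$ in each round of stage $j$. The overall fraction of wrong coordinates lies in $[0,1]$ and has mean at least $0.45$. It is thus at least $0.1$ with probability at least $0.35/0.9=7/18$. In that event the forced run has regret at least $Jm\sqrt n/120=\Omega(R_0)$. This proves the first claim for any $W\ni\theta$.

**Compensation.** If $d_x\le d_v/2$, let $W$ be spanned by $\theta$ and $d_x-1$ unused coordinates. Put $\mu_s=\theta^\top v_s$ and $Q_t=\sum_{s<t}\mu_s^2$. Eq (2) gives $w_t=\zeta_t\theta$, where

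$$\zeta_t=\frac{Q_t+\sum_{s<t}\mu_s\eta_s}{\|\theta\|^2+Q_t}.$$

During the stages, $Q_t\ge T\theta_0^2/2\ge34$. By Eq (4), with probability at least $1-e^{-4}$ we have $\zeta_t\ge(3Q_t/4-8)/(1+Q_t)\ge1/2$ throughout the stages. An accepted offer then pays at least half the regret of its round. As $7/18-e^{-4}>1/3$, the second claim follows. ∎

### Proof of Theorem 5

Let $k=12F$, and define

$$d_x'=\lfloor d_x/k\rfloor,\qquad d_v'=d_x'+\lfloor(d_v-d_x)/k\rfloor,\qquad T'=\lfloor T/k\rfloor .$$

Then $3\le d_x'<d_v'$, $T'\ge d_v'^3$ and $T'\ge\lfloor T^{2/3}\rfloor$. After enlarging $T_0$, Lemmas 5 and 6 apply to these parameters. The corresponding value of $B$ is $B'=\Omega(B/k^{3/2})$.

As in the proof of Theorem 4, use Lemma 5 with $N=L$ or Lemma 6, according to which term of $B'$ is larger. This gives a distribution under which any system, with probability at least $1/3$, is refused or pays $\Omega(B')$. Its instances satisfy $\|\theta\|\le d_v'/(2T'^{1/3})\le k^{-1/2}$.

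Play $k$ independent draws one after another, on disjoint sets of coordinates. Add unused coordinates to $W$ to reach dimension $d_x$. The combined parameter has norm at most 1, and Eq (2) separates across the copies.

Given the earlier copies, each copy has a refusal or a payment of $\Omega(B')$ with probability at least $1/3$. The number of such copies therefore stochastically dominates $\mathrm{Bin}(12F,1/3)$. By Chebyshev's inequality, it is at least $2F$ with probability at least $1/3$.

This event meets the system's success event, which has probability at least $3/4$. On the intersection, at most $F$ copies contain a refusal. Hence $C=\Omega(FB')=\Omega(B/\sqrt F)$. Theorem 3 supplies the upper bound. ∎

### Proof of Theorem 6

Let $m=d_v-1$ and $\Delta=1/(16\sqrt T)$. The arms are $v(u)=(1,u/\sqrt m)/\sqrt2$ for $u\in\{\pm1\}^m$. Draw $s$ uniformly from $\{\pm1\}^m$ and set $\theta=\sqrt2\Delta(-m,\sqrt m\,s)$, so that $\|\theta\|=2\Delta m\le1$.

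Arm $v(u)$ has mean $\Delta(u^\top s-m)$. The best arm is $v(s)$, and it is orthogonal to $\theta$. Choose $W$ of dimension $d_x$ with $\theta\in W\subseteq v(s)^\perp$.

The user always predicts 0 for $v(s)$, which is its true mean. An accepted offer therefore satisfies $c_t\ge-w_t^\top v_t=-\theta^\top v_t-\varepsilon_t$. If there is no refusal, then $C(T)\ge R(T)-\sum_t|\varepsilon_t|$.

Flipping one sign $s_i$ changes the forced run by Kullback–Leibler divergence $2T\Delta^2=1/128$. As in the proof of Lemma 6, at least a tenth of the coordinates are wrong with probability at least $7/18$. In that event $R(T)\ge m\sqrt T/80$.

Apply Lemma 1 to the forced run with $\delta=1/20$. With probability greater than $1/3$, either there is a refusal or $C(T)\ge(m/80-2\beta_x)\sqrt T$. Since $\beta_x=O(\sqrt{d_v\log T})$, this is $\Omega(d_v\sqrt T)$ once $d_v/\log T$ is large enough. ∎
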